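# Pareto depth with an estimated centre

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pareto depth sorts observations by their componentwise distances to the marginal medians. This paper asks how much the outcome changes when the true medians are replaced by the sample medians. We answer this for independent marginals with bounded, continuous and positive densities, at points with no coordinate equal to the corresponding median. In dimension two, the two Pareto ranks, computed on the same sample, have *independent* Tracy–Widom limits. In dimension $d\ge3$, they differ by $O_P(n^{2/d-1/2})$. For $d\ge 2$, they coincide with probability tending to one if and only if $d\ge5$. The planar result rests on a new sensitivity property of longest increasing subsequences, in which the observations are slightly displaced and none is resampled.

## 1. Introduction

Helander et al. [1] measure the typicality of a curve by mapping it to $d$ statistics of interest, taking the distance of each statistic to its median, and peeling successive Pareto optimal sets. Two centres appear in their work. The sample depth uses the empirical medians, while the proof of their Theorem 5.2 peels a sample around the population medians. As the two centres differ by $O_P(n^{-1/2})$, one might expect them to be interchangeable.

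With a fixed origin, Pareto peeling is known as nondominated sorting. Its continuum limit was found in [2], with rates in [3]. For two independent marginals, ranks are lengths of longest increasing subsequences, which have Tracy–Widom fluctuations of order $n^{1/6}$ [4]. None of these results involves an estimated centre. In the classical theory of estimated parameters (see, e.g. [5,6]), plugging in an estimator adds a drift term and leaves the remaining fluctuation unchanged. In the plane, that drift is of order one, so this reasoning predicts a negligible effect.

The aim of this paper is to show that the prediction is wrong, and to find the dimensions in which the centre can be ignored. We assume independent marginals with bounded, continuous and positive densities. In the plane, estimating the medians preserves the limit law of the rank but replaces its fluctuation by an independent copy. The two ranks agree with probability tending to one exactly from dimension five onwards.

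The closest earlier work concerns noise sensitivity [7] in last passage percolation. Ganguly and Hammond [8] located the onset of chaos for geodesics. Ahlberg et al. [9] proved that geometric passage times decorrelate when a small proportion of the underlying bits is resampled. Ganguly et al. [10] obtained independent limits from a single polymer environment at two widely separated temperatures. Our perturbation is of another kind. Moving the centre changes each distance by $O(n^{-1/2})$, and no point is removed or added. As with exclusion noise [11], the influence criterion of [7,9] does not directly apply, and we use a different argument.

Section 2 fixes the notation. Section 3 treats the plane and Section 4 treats higher dimensions. Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. General framework

Let $T_1,\dots,T_n$ be i.i.d. from a distribution $P$ on $\mathbb R^d$, $d\ge2$. Throughout, we assume:

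**(A)** The marginals of $P$ are independent, and their densities $g_1,\dots,g_d$ are bounded, continuous and strictly positive on $\mathbb R$.

Write $m$ and $\hat m$ for the vectors of population and sample medians. Under (A), $\sqrt n(\hat m-m)$ has a nondegenerate Gaussian limit.

Given a centre $c$, say that $x$ *dominates* $y$ if $|x_k-c_k|\le|y_k-c_k|$ for all $k$, with at least one strict inequality. A *chain* is a sequence of observations, each dominating the next.

**Definition 2.1:** The rank $R_n(s;c)$ is the largest size of a chain whose elements all dominate $s$. The number of layers $L_n(c)$ is the largest size of any chain. The Pareto depth is
$$PD_n(s;c)=1-R_n(s;c)/L_n(c).$$

An observation is peeled at step $j$ exactly when the longest chain ending at it has size $j$. Hence $c=\hat m$ gives the sample rank and depth of [1]. The $\lambda$-Pareto depth $PD_n^{(\lambda)}(s;c)$ is the minimum of the depths computed from the subsets of $d-\lambda$ coordinates.

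Call $s$ *regular* if $s_k\ne m_k$ for all $k$. Put
$$H_k(t)=\mathbb P(|T_{1k}-m_k|\le t),\qquad p(s)=\prod_k H_k(|s_k-m_k|).$$
We also allow $s=\infty$, with $R_n(\infty;c)=L_n(c)$ and all $H_k(\infty)=1$. The GUE Tracy–Widom law is denoted by TW. Finally, $\varepsilon=10^{-10}$; this value has not been optimized.

## 3. Estimated centre in the plane

Let $d=2$. Fix $s^1,\dots,s^q$, each regular or infinite, and set
$$\xi_n(c)=\left(\frac{R_n(s^r;c)-2\sqrt{np(s^r)}}{(np(s^r))^{1/6}}\right)_{r\le q}.$$

**Theorem 3.1:** *Let $d=2$ and assume (A). For $\hat c=\hat m$ and all bounded Lipschitz functions $\varphi,\psi$,*
$$\mathbb E[\varphi(\xi_n(m))\psi(\xi_n(\hat c))]-\mathbb E\varphi(\xi_n(m))\,\mathbb E\psi(\xi_n(m))\to0. \tag{1}$$
*In particular, for $q=1$, the pair $(\xi_n(m),\xi_n(\hat m))$ converges in law to $\mathrm{TW}\otimes\mathrm{TW}$.*

*The same holds for any estimator $\hat c$ whose $k$th coordinate is a function of the $k$th marginal sample, provided that, with probability tending to one, $|\hat c_1-m_1|\ge n^{-1/2-\varepsilon}$ and $\|\hat c-m\|_\infty\le n^{-1/2+\varepsilon}$.*

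The phenomenon therefore persists for centres that are polynomially more accurate than the sample median. It also carries over to the $\lambda$-Pareto depth with $d-\lambda=2$, which is the value used in the simulations of [1] and preferred in its data example.

**Corollary 3.2:** *Assume (A) and let $\lambda=d-2$. Let $s$ be regular and, if $d>2$, let the numbers $H_k(|s_k-m_k|)$ be distinct. Let $p$ be the product of the two largest of them. Then*
$$n^{1/3}\Big(PD_n^{(\lambda)}(s;m)-1+\sqrt p,\ \ PD_n^{(\lambda)}(s;\hat m)-1+\sqrt p\Big)$$
*is tight, and each subsequential limit is a pair of independent, identically distributed, nondegenerate random variables.*

The main step is a statement about longest increasing subsequences.

**Theorem 3.3:** *Let $X_1,\dots,X_n$ be i.i.d. with a bounded, continuous, strictly positive density, and let $n^{-1/2-\varepsilon}\le|c_n|\le n^{-1/2+\varepsilon}$ be deterministic. Let $\ell_n$ be the length of the longest increasing subsequence of $|X_1|,\dots,|X_n|$. Then the conditional law of $(\ell_n-2\sqrt n)/n^{1/6}$ given $|X_1-c_n|,\dots,|X_n-c_n|$ converges weakly to TW, in probability.*

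The conditioning reveals every term of the sequence up to $\pm c_n$, yet it asymptotically reveals nothing about the fluctuation of $\ell_n$.

The proof bounds the conditional probability that deleting observation $i$ shortens the subsequence. This event can be detected by a second difference in two hidden signs, and Bessel's inequality controls such differences. That bound alone gives no improvement on the full variance. The gain comes from showing that the event essentially requires the observations after $i$ to lie in a set of polynomially small probability.

## 4. Higher dimensions

A longest chain has about $n^{1/d}$ steps, each of size about $n^{-1/d}$. Moving the centre by $n^{-1/2}$ should thus break about $n^{2/d-1/2}$ of them. This count identifies the correct critical dimension.

**Theorem 4.1:** *Let $d\ge3$ and assume (A).*

*(i) If $s$ is regular or infinite, then $R_n(s;\hat m)-R_n(s;m)=O_P(n^{2/d-1/2})$.*

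*(ii) If $d\in\{3,4\}$ and $s$ is regular, then $\liminf_n\mathbb P(R_n(s;\hat m)\ne R_n(s;m))>0$.*

Ranks are integers and TW has no atoms. Theorems 3.1 and 4.1 therefore show that, under (A) and for regular $s$,
$$\mathbb P\big(R_n(s;\hat m)=R_n(s;m)\big)\to1\quad\text{if and only if}\quad d\ge5.$$
Similarly, if $d-\lambda\ge5$, the two $\lambda$-Pareto depths of $s$ are exactly equal with probability tending to one.

## 5. Final comments

Under (A), the planar sample depth cannot be approximated, at the scale of its fluctuations, by the depth computed around the true medians. The limit law is unaffected, but this requires the decoupling argument given below.

Assumption (A) excludes dependent or discrete statistics of interest, such as those in the examples of [1]. We also leave open the smallest shift for which Theorem 3.3 holds and, for $d=3$, whether the difference between the two ranks is negligible relative to their fluctuations.

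## Appendix. Proofs

Put $\Lambda=n^\varepsilon$, $\omega=n^{-1/6}$ and $\mu=\Lambda^2\omega$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$. The norm $\|\cdot\|$ is that of $L^2$. Constants $C$ do not depend on $n$, which is assumed large.

### A.1. Preliminary estimates

Let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$. For an interval of indices $I$ and an interval of values $V$, let $\ell(I,V)$ be the maximal length of an increasing subsequence with indices in $I$ and values in $V$.

By [4, Theorems 1.1 and 1.2], the longest increasing subsequence of a uniform permutation of size $j$, centred by $2\sqrt j$ and divided by $j^{1/6}$, converges to TW with all moments. Conditioning on the binomial number of available terms gives
$$\frac{\ell(I,V)-2\sqrt{|I||V|}}{(|I||V|)^{1/6}}\to\mathrm{TW}\quad\text{with all moments, as }|I||V|\to\infty. \tag{A1}$$
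By the Markov and Bernstein inequalities and a union bound over a grid of mesh $1/n$, w.o.p. for all $I$ and $V$,
$$\big|\ell(I,V)-2\sqrt{|I||V|}\big|\le\Lambda n^{1/6},\qquad \#\{l\in I:U_l\in V\}\le2|I||V|+\Lambda. \tag{A2}$$

Let $a$ and $\nu/n$ be bounded away from zero. Then w.o.p. every term of every subsequence attaining $\ell([1,\nu],(0,a))$ satisfies
$$|U_i-ai/\nu|\le\Lambda\omega. \tag{A3}$$
To see this, split the subsequence at $i$, apply (A2), and use $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-(x-y)^2/2$.

The next lemma adapts the monotone resampling idea of [12] to Young tableaux. Reducing a geodesic event to a persistence probability, as we then do, is familiar from [13,9].

**Lemma A.1:** *Let $A(u)=\ell([1,n'],(0,u))$. Suppose that $n'/n$, $z$ and $1-z$ are bounded away from zero, and that $\alpha=\sqrt{n'/z}\,(1+O(\Lambda\omega))$. There is a two-sided standard Brownian motion $\beta$, a function of $U_1,\dots,U_{n'}$ and of independent auxiliary variables, such that w.o.p.*
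$$A(z+t)-A(z)\ge\alpha t+\beta(\alpha t)-2\mu\alpha|t|-\Lambda\qquad(|t|\le\omega). \tag{A4}$$
*Moreover, w.o.p., for all $z-\omega/3\le x\le y\le z+\omega/3$,*
$$\alpha(y-x)/2-3\Lambda\le A(y)-A(x)\le2\alpha(y-x)+3\Lambda. \tag{A5}$$

**Proof:** Apply Robinson–Schensted insertion to $U_1,\dots,U_{n'}$. Then $A(u)$ is the number of entries smaller than $u$ in the first row [14]. Given its shape, the tableau is uniform among the fillings by numbers in $(0,1)$ that increase along rows and columns.

Condition on the shape, on the lower rows, on the first-row entries outside $(z-\omega,z+\omega)$, and on the numbers $k_-$ and $k_+$ of first-row entries in $(z-\omega,z)$ and $(z,z+\omega)$. These two groups of entries are then independent. Each is an ordered uniform sample, conditioned on every entry being smaller than the one beneath it.

This is a decreasing event. By Harris's inequality, each group is stochastically smaller than an unconditioned ordered sample. We can therefore couple so that, for $0\le t\le\omega$:

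- $A(z+t)-A(z)$ is at least the number of points in $(z,z+t)$ among $k_+$ independent uniform points of $(z,z+\omega)$;
- $A(z)-A(z-t)$ is at most the number of points in $[z-t,z)$ among $k_-$ independent uniform points of $(z-\omega,z)$.

Take these points to be the initial terms of two independent i.i.d. sequences that are independent of the conditioning.

By (A2), w.o.p. $k_\pm=\alpha\omega+O(\Lambda n^{1/6})$, whereas $\mu\alpha\omega\asymp\Lambda^2n^{1/6}$. Both comparisons thus remain true w.o.p. if $k_\pm$ are replaced by independent Poisson variables with means $(1\mp\mu)\alpha\omega$. The two counts become $\Pi_\pm((1\mp\mu)\alpha t)$, for independent unit-rate Poisson processes $\Pi_\pm$.

By [15], there are independent Brownian motions $\beta_\pm$ with $|\Pi_\pm(x)-x-\beta_\pm(x)|\le\log^2n$ for $x\le n$, w.o.p. The Brownian modulus of continuity gives $|\beta_\pm((1\mp\mu)x)-\beta_\pm(x)|\le\mu x+2\log^2n$ on this range, w.o.p. This proves (A4), with $\beta(x)=\beta_+(x)$ and $\beta(-x)=-\beta_-(x)$ for $x\ge0$.

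For (A5), apply (A4) at all points of a grid of mesh $1/n$ in $[z-\omega,z+\omega]$. Then use the monotonicity of $A$ and the fact that w.o.p. $|\beta(x)|\le|x|/4+\Lambda$ for all $x$. ∎

**Lemma A.2:** *Let $\beta_0,\beta_1,\beta_2$ be independent standard Brownian motions, and let $S$ be the event that $\beta_0+\beta_1\le1$ and $\beta_0+\beta_2\le1$ on $[0,4^K]$. Put $\vartheta=1/200$,*
$$\Gamma(\beta)=\sum_{j=1}^K2^{-j}\beta(4^j),\qquad E_i=\{\Gamma(\beta_i)\le-\vartheta K\}.$$
*Then*
$$\mathbb P(E_1)\le e^{-\vartheta^2K/6},\qquad\mathbb P(S)\le C4^{-3K/4},\qquad\mathbb P(S\cap E_1^c\cap E_2^c)\le C4^{-3K/4}e^{-\vartheta^2K/18}.$$

**Proof:** The first bound holds because $\Gamma(\beta_1)$ is centred Gaussian with variance at most $3K$.

The processes $Y_i=\beta_0+\beta_i$ have correlation $1/2$. After a linear change of variables, $S$ says that a planar Brownian motion stays in a wedge of angle $2\pi/3$. In a wedge of angle $\phi$, the probability of surviving until time $t$ from a fixed starting point is $O(t^{-\pi/(2\phi)})$ [16]. This gives the second bound.

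The process $\Xi=\beta_1+\beta_2-\beta_0$ is independent of $(Y_1,Y_2)$. Hence
$$\mathbb P(S,\ \Gamma(\Xi)>\vartheta K)\le\mathbb P(S)e^{-\vartheta^2K/18}.$$
On the rest of $S\cap E_1^c\cap E_2^c$, the identity $Y_1+Y_2=3(\beta_1+\beta_2)-2\Xi$ gives $\Gamma(Y_1)+\Gamma(Y_2)>-8\vartheta K$. Since $Y_1,Y_2\le1$, for large $K$,
$$\sum_{j\le K}2^{-j}|Y_1(4^j)|\le8\vartheta K+3\le9\vartheta K.$$
The Gaussian vector $(2^{-j}Y_1(4^j))_{j\le K}$ has successive conditional variances at least $3/2$, so its density is at most one. The last event therefore has probability at most $(18\vartheta K)^K/K!\le(18e\vartheta)^K\le4^{-K}$. ∎

### A.2. The main estimate

Let $X_i$ be as in Theorem 3.3, and let $H$ be the distribution function of $|X_1|$. Put
$$U_i=H(|X_i|),\qquad W_i=|X_i-c|,\qquad (2\Lambda)^{-1}\le\sqrt n|c|\le2\Lambda.$$
Fix $a\in(0,1]$, let $\nu/n$ be bounded away from zero, and put $R=\ell([1,\nu],(0,a))$. Let $D_i\in\{0,1\}$ be the decrease in $R$ when term $i$ is deleted.

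**Proposition A.3:** *Let $\gamma=10^{-8}$. For fixed $\theta\in(0,1/2)$, uniformly in $c$ and $\nu$,*
$$\sum_{\theta\nu<i\le(1-\theta)\nu}\big\|\mathbb E[D_i\mid W_{\le i}]\big\|^2\le Cn^{1/3-\gamma/2}.$$

**Proof:** Put $\delta=n^{-\gamma}$, $J=\lfloor\delta\sqrt n\rfloor$ and $\eta=\delta/\sqrt n$. Let $D_i(u)$ be the value of $D_i$ when $U_i$ is set to $u$. By Jensen's inequality, the $i$th summand is at most
$$\int_0^1\big\|\mathbb E[D_i(u)\mid W_{<i}]\big\|^2\,du. \tag{A6}$$
By (A3), the range $|u-ai/\nu|>\Lambda\omega$ contributes $O(n^{-M})$ for every $M$. Cover the remaining range by $O(\Lambda n^{1/3})$ disjoint cells $[z,z+n^{-1/2})$.

Fix $i$ and a cell. Call the indices $l<i$ the *past*, those in $(i,i+J]$ the *block*, and those in $(i+J,\nu]$ the *future*. Define
$$A(u)=\ell(\text{past},(0,u)),\qquad B(u)=\ell(\text{future},(u,a)),$$
$$\mathcal N=\Big\{A(z)+B(z)\ge\max_{(0,a)}(A+B)-\Lambda^3\Big\}.$$

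*Step 1: near-optimality requires a rare future.* Let $\alpha=\sqrt{\nu/a}$. Lemma A.1 applies to $A$ at $z$. After reversing the future and reflecting $(0,a)$, it also applies to $B(a-\cdot)$ at $a-z$. We obtain independent two-sided Brownian motions $\beta_0$ and $\beta_1$, built from the past and the future respectively. The linear terms in (A4) cancel, so w.o.p. $\mathcal N$ implies
$$\beta_0(x)-4\mu|x|+\beta_1(x)\le b:=2\Lambda^3\qquad(|x|\le\mu^{-2}).$$

Let $K$ be the largest integer with $b^24^K\le\mu^{-2}$. Then $4^K\asymp n^{1/3}\Lambda^{-10}$ and $K\ge(\log n)/5$. The event
$$\mathcal E=\{\Gamma(\beta_1(b^2\,\cdot)/b)\le-\vartheta K\}$$
depends only on the future and its auxiliary variables. We claim that
$$\mathbb P(\mathcal E)\le\delta^3,\qquad\|\mathbb P(\mathcal N\mid X_{<i})\|^2\le\frac{C\Lambda^{16}}{\sqrt n},\qquad\|\mathbb P(\mathcal N\setminus\mathcal E\mid X_{<i})\|^2\le\frac{C\Lambda^{16}\delta^3}{\sqrt n}. \tag{A7}$$

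The first bound is immediate from Lemma A.2. Each squared norm is the probability that the event occurs for one past and two independent futures. Without the drift $-4\mu|x|$, Lemma A.2, applied on both half-lines, bounds these probabilities by $C4^{-3K/2}$ and $C4^{-3K/2}e^{-\vartheta^2K/18}$. The drift has bounded Cameron–Martin norm on $[-\mu^{-2},\mu^{-2}]$. By Hölder's inequality, adding it to $\beta_0$ at worst raises both bounds to the power $1-\varepsilon$, up to a constant. This proves (A7).

*Step 2: the effect of two inserted values.* Let $V$ and $V'$ be the intervals centred at $z$ with radii $\Lambda^2n^{-1/2}$ and $\Lambda^3n^{-1/2}$. Let $G_0$ be the event that (A5) holds for both $A$ and $-B$, and let $G$ be its intersection with (A2). For $j$ in the block, write $R(x,y)$ for the value of $R$ when $(U_i,U_j)=(x,y)$, and $R_0$ for its value when both terms are deleted. Note that $R_0\ge\max(A+B)$.

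Work on $G$. Consider an increasing subsequence that uses an inserted value belonging to $V$. Let $u_-\le u_+$ be its extreme values at indices in $[i,i+J]$. Its length is at most
$$A(u_-)+\ell(\text{block},[u_-,u_+])+B(u_+)+2.$$
We have $J=o(\alpha)$, and (A2) gives $\ell(\text{block},(0,1))=o(\alpha\omega)$. So if $u_-\le z$, then (A2) and (A5) yield
$$A(u_-)+\ell(\text{block},[u_-,z])\le A(z)+4\Lambda-\tfrac\alpha4\min(z-u_-,\omega/3).$$
If $u_->z$, then $u_-\in V$ and $A(u_-)\le A(z)+C\Lambda^2$. Symmetric bounds hold for $u_+$ and $B$.

The length is therefore at most $A(z)+B(z)+C\Lambda^2$, and it is less than $R_0$ unless both $u_\pm$ lie in $V'$. For $x,y,u\in V$, this has two consequences.

(a) If $\mathcal N$ fails, then $R(x,y)=R_0$ and $D_i(u)=0$.

(b) If no block value lies in $V'$, then $D_i(u)=1$ implies $A(u)+B(u)\ge R_0$, and
$$R(x,y)=\max\big\{R_0,\ A(x)+B(x)+1,\ A(y)+B(y)+1,\ (A(x)+B(y)+2)\mathbf 1_{x<y}\big\}.$$

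*Step 3: detecting $D_i$ with two hidden signs.* Let $\tau(v)=H(H^{-1}(v)+2|c|)$. If $W_l>|c|$, then $U_l$ equals either $v_l:=H(W_l-|c|)$ or $\tau(v_l)$, according to the sign of $X_l-c$. On compact subsets of $(0,1)$ we have $\tau(v)-v\asymp|c|$ and $\tau'\asymp1$. There, the density of $v_l$ and both conditional sign probabilities are bounded below. Define
$$\Delta_{ij}(v,v')=R(\tau v,\tau v')-R(\tau v,v')-R(v,\tau v')+R(v,v').$$
For $u$ in the cell and $0<t<\eta$, put
$$Q=\Delta_{ij}(\tau^{-1}u,u-t)-\Delta_{ij}(\tau^{-1}u,u+t).$$
All values inserted here lie in $V$, and always $|Q|\le8$.

Call $u$ *clean* if no block value lies in $V'$, and $A$ and $B$ are constant on each of the intervals $[u-\eta,u+\eta]$ and $\tau([u-\eta,u+\eta])$. Since $\eta=o(|c|)$, we have $\tau^{-1}u<u-\eta$ and $u<\tau(u-\eta)$. For clean $u$, on $G$, (b) shows that six of the eight terms of $Q$ cancel in pairs. With $\sigma=A(u)+B(u)$, what remains is
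$$Q=R(u,u+t)-R(u,u-t)=\max(R_0,\sigma+2)-\max(R_0,\sigma+1)\ge D_i(u).$$

Let $e(u)$ be the indicator that $G_0$ holds and $u$ is not clean. Combining the last display with (a), we have in all cases
$$0\le D_i(u)\le\mathbf 1_{\mathcal N\setminus\mathcal E}+9\,\mathbf 1_{\mathcal N}\,e(u)+9\,\mathbf 1_{G^c}+\mathbf 1_{\mathcal E}\,Q. \tag{A8}$$
It suffices to bound separately the contributions of these four terms to (A6).

*Step 4: the first three terms.* By Jensen's inequality, we may condition on $X_{<i}$ in place of $W_{<i}$. The third term is negligible.

On $G_0$, the functions $A$ and $B$ have $O(\Lambda^2)$ jumps in $V$, and each jump spoils a set of values $u$ of length at most $4\eta$. The block is independent of the past and the future, and it meets $V'$ with probability at most $2\delta\Lambda^3$. Thus
$$\mathbb E\Big[\int_{\rm cell}e(u)\,du\ \Big|\ \text{past, future}\Big]\le C\delta\Lambda^3n^{-1/2}.$$
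Since $\mathbb E[\mathbf 1_{\mathcal N}e(u)\mid X_{<i}]\le\mathbb P(\mathcal N\mid X_{<i})$, it follows that
$$\int_{\rm cell}\|\mathbb E[\mathbf 1_{\mathcal N}e(u)\mid X_{<i}]\|^2\,du\le C\delta\Lambda^3n^{-1/2}\,\|\mathbb P(\mathcal N\mid X_{<i})\|^2.$$
By (A7), the first three terms contribute $O(\delta\Lambda^{19}/n)$ for each index and cell. Their total is $O(\delta\Lambda^{20}n^{1/3})$.

*Step 5: the last term.* Given $W$, the signs of the $X_l-c$ are independent. Write $\pi_l=\mathbb P(X_l>c\mid W_l)$, and expand $R$ in the corresponding orthonormal product basis, indexed by sets of indices.

Take the mixed difference of $R$ in the signs $i<j$, multiply it by $\sqrt{\pi_i(1-\pi_i)\pi_j(1-\pi_j)}$, and average out the other signs before $j$. This retains exactly the coefficients of the sets whose two smallest elements are $i$ and $j$. Different pairs retain disjoint families of coefficients. The squared norms of the resulting variables therefore sum to at most $\operatorname{Var}R$, which is $O(n^{1/3})$ by (A1).

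When $W_i,W_j>|c|$, the mixed difference is $\pm\Delta_{ij}(v_i,v_j)$. Moreover, $(W_i,W_j)$ is independent of the other observations. Put
$$\kappa_{ij}(v,v')=\big\|\mathbb E[\Delta_{ij}(v,v')\mid W_{<i},X_{>i+J}]\big\|^2.$$
By Jensen's inequality and the lower bounds in Step 3, for any fixed compact interval $V_0\subset(0,1)$,
$$\sum_i\ \sum_{i<j\le i+J}\ \iint_{V_0^2}\kappa_{ij}(v,v')\,dv\,dv'\le Cn^{1/3}. \tag{A9}$$

The event $\mathcal E$ is independent of $W_{<i}$. Condition first on $W_{<i}$, $X_{>i+J}$ and the auxiliary variables, and then apply the Cauchy–Schwarz inequality. This gives
$$\|\mathbb E[\mathbf 1_{\mathcal E}Q\mid W_{<i}]\|^2\le2\delta^3\big(\kappa_{ij}(\tau^{-1}u,u-t)+\kappa_{ij}(\tau^{-1}u,u+t)\big).$$
Inequality (A8) holds for every $j$ in the block and every $t\in(0,\eta)$, so we may average over both. After integrating in $u$ and summing in $i$, (A9) bounds the contribution of the last term by
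$$C\delta^3(J\eta)^{-1}n^{1/3}\le C\delta n^{1/3}.$$
Since $\delta\Lambda^{20}\le n^{-\gamma/2}$, the proof is complete. ∎

### A.3. The planar results

**Proof of Theorem 3.3:** We prove a multivariate version. Let $R_r=\ell([1,\nu_r],(0,a_r))$, $r\le q$, be as in Proposition A.3. Let $\xi$ be the vector of these variables, each centred by a constant and divided by a constant of order $n^{1/6}$. We show that, for bounded Lipschitz $\varphi$ and uniformly in $c$ and the $\nu_r$,
$$\mathbb E\big|\mathbb E[\varphi(\xi)\mid W]-\mathbb E\varphi(\xi)\big|\to0. \tag{A10}$$
Together with (A1), this implies the theorem.

Split $[1,\nu_r]$ and $(0,a_r)$ in the proportions $\theta$, $1-2\theta$, $\theta$, and let $I_r$ be the middle interval of indices. Then $R_r$ is at least the sum of the values of $\ell$ on the three diagonal boxes. By (A1), the expected excess is at most $(C\theta^{1/3}+o(1))n^{1/6}$, with $C$ independent of $\theta$. The same bound holds for the mean absolute deviations of the two outer values. Hence $\tilde\xi_r=\mathbb E[\xi_r\mid X_l,\ l\in I_r]$ satisfies
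$$\mathbb E|\xi_r-\tilde\xi_r|\le C\theta^{1/3}+o(1).$$

Let $F=\varphi(\tilde\xi)$. Define $F^{(i)}$ in the same way, after deleting term $i$ from each $R_r$ with $i\in I_r$. Since $F^{(i)}$ does not depend on $X_i$,
$$\big\|\mathbb E[F\mid W_{\le i}]-\mathbb E[F\mid W_{<i}]\big\|\le\big\|\mathbb E[F-F^{(i)}\mid W_{\le i}]\big\|\le Cn^{-1/6}\sum_{r:\,i\in I_r}\big\|\mathbb E[D_i^{r}\mid W_{\le i}]\big\|.$$
Here $D_i^r$ is the variable $D_i$ associated with $R_r$. The last step uses $D_i^r\ge0$, and the fact that averaging out the variables outside $I_r$ can only reduce the norm.

Martingale differences are orthogonal, so Proposition A.3 gives $\operatorname{Var}\mathbb E[F\mid W]=O(n^{-\gamma/2})$. Letting $n\to\infty$ and then $\theta\to0$ proves (A10). ∎

**Proof of Theorem 3.1:** Take $m=0$ and write $T_i=(X_i,Y_i)$. Call $c$ *admissible* if $\sqrt n\|c\|_\infty\le2\Lambda$ and $\sqrt n|c_1|\ge(2\Lambda)^{-1}$.

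*Independent centres.* Let $c$ be admissible or zero. Condition on $Y$, order the observations by $|Y_i-c_2|$, and transform $|X_i-c_1|$ by its distribution function. Then $R_n(s^r;c)=\ell([1,\nu_r],(0,a_r))$ for a single i.i.d. uniform sequence. On an event of overwhelming probability depending only on $Y$, uniformly in $c$,
$$a_r=H_1(|s_1^r|)+O(\Lambda n^{-1/2}),\qquad\nu_r/n=H_2(|s_2^r|)+O(\Lambda n^{-1/2}).$$
By monotonicity and (A1), such errors change $\ell$ by $o(n^{1/6})$ in $L^1$. On that event, therefore, $\mathbb E[\psi(\xi_n(c))\mid Y]=\mathbb E\psi(\xi_n(0))+o(1)$ uniformly in $c$, and likewise for $\varphi$.

Now $\xi_n(c)$ is a function of $Y$ and $W=(|X_i-c_1|)_i$. Applying (A10) to $\xi_n(0)$, conditionally on $Y$, proves (1) for every admissible random centre that is independent of $X$ given $Y$. It remains to reduce $\hat c$ to this case.

*Rounding.* Round $\hat c$ to a point $\bar c$ of $n^{-5}\mathbb Z^2$, and replace any inadmissible coordinate by a fixed admissible grid value. By a union bound, with probability $1-O(1/n)$, no interval of length $n^{-5}$ contains two midpoints of pairs from $\{X_1,\dots,X_n,s_1^r\}$. The same holds in the second coordinate. Rounding then alters at most one comparison of distances per coordinate, so it changes each rank by at most two. We may thus replace $\hat c$ by $\bar c$.

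*Localization.* Let $\mathcal U$ be the set of points $(x,y)$ such that, for some $r$,
$$\left|\frac{H_1(|x|)}{H_1(|s_1^r|)}-\frac{H_2(|y|)}{H_2(|s_2^r|)}\right|\le n^{-1/7}.$$
By (A3) and a union bound, w.o.p. all optimal chains lie in $\mathcal U$, for $c=0$ and for every admissible grid centre. Let $Z_i=(X_i,Y_i)$ if this point lies in $\mathcal U$, and $Z_i=(*,Y_i)$ otherwise. Then w.o.p. all these vectors $\xi_n(c)$ agree with functions of $(Z,c)$. Also, $\bar c_2$ is a function of $Z$.

*Decoupling.* The conditional laws of $Z_i$ given two values of $X_i$ are within total variation distance $\rho=Cn^{-1/7}$. A Markov kernel with this property contracts relative entropy by the factor $\rho$ [17]. We combine this with the chain rule for mutual information, as in [18]. The $X_i$ are independent, and $Y$ is independent of $(X,\bar c_1)$, so
$$I(\bar c_1;Z)\le\sum_iI\big((\bar c_1,X_{<i});Z_i\big)\le\rho\sum_iI\big((\bar c_1,X_{<i});X_i\big)=\rho\,I(\bar c_1;X)\le5\rho\log n.$$
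The last step holds because $\bar c_1$ takes at most $n^5$ values.

By Pinsker's inequality, replacing $\bar c_1$ by a copy independent of the sample changes the law of $(Z,\bar c)$ by $o(1)$ in total variation. The resulting centre is covered by the first part of the proof. This proves (1), and the Tracy–Widom marginals follow from (A1). ∎

**Proof of Corollary 3.2:** For either centre, the depth computed from a pair of coordinates converges in probability to one minus the square root of the corresponding product. With probability tending to one, the minimum is thus attained at the pair defining $p$. Apply Theorem 3.1 to that pair, with $s^1=s$ and $s^2=\infty$. Expanding the ratio gives
$$n^{1/3}\big(PD_n^{(\lambda)}(s;c)-1+\sqrt p\big)=\tfrac12\big(p^{1/2}\xi_{n,2}(c)-p^{1/6}\xi_{n,1}(c)\big)+o_P(1).$$
Tightness, independence and equality of the limiting marginals follow. In any limit, both components of $\xi$ have the variance of TW. As $p^{1/6}>p^{1/2}$, the displayed combination cannot be constant. ∎

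### A.4. Higher dimensions

Let $d\ge3$ and $N=n^{1/d}$. From here on, $\delta$ is a new parameter. Let $R_n^\delta(s;c)$ be the largest size of a chain in which all $d$ distances to $c$ increase by more than $\delta$ at every step, including a final step to $s$. Then
$$R_n^\delta(s;c)\le R_n(s;c')\qquad\text{whenever }\|c-c'\|_\infty\le\delta/2. \tag{A11}$$

**Lemma A.4:** *Let $\tilde c=m+O_P(n^{-1/2})$, where $\tilde c_k$ is a symmetric function of the $k$th marginal sample and produces at most one tie among its distances. Let $s$ be regular or infinite, and let $n^{-3/4}\le\delta\le n^{-2/5}$. There are events $\Omega_n$, of probability tending to one, such that*
$$\mathbb E\big[(R_n(s;\tilde c)-R_n^\delta(s;\tilde c))\mathbf 1_{\Omega_n}\big]\le C\delta N^2+o(1).$$

**Proof:** The rank is a maximum over at most $2^d$ tie-breaking rules that depend only on the marginal order statistics. It suffices to treat one rule. Given the order statistics, the $d$ rankings by distance are independent uniform permutations. They can therefore be realized as the coordinate rankings of i.i.d. uniform points $V_1,\dots,V_n$ in $(0,1)^d$.

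Let $\zeta=n^{-1/2}\log n$. With probability tending to one, for all $i$ and $k$,
$$\big|V_{ik}-H_k(|T_{ik}-\tilde c_k|)\big|\le\zeta. \tag{A12}$$
Also, by Chernoff's bound, for a large constant $C_1$, any gap exceeding $h=C_1\delta$ between two values $V_{ik}$ corresponds to a gap exceeding $\delta$ between the distances.

Let $M_h(x)$ be the maximal length of an increasing chain of the $V_i$ whose coordinate gaps all exceed $h$, including the final gaps to $x$. Take $x_k=H_k(|s_k-m_k|)$, and add scalars to vectors coordinatewise. With probability tending to one,
$$R_n(s;\tilde c)-R_n^\delta(s;\tilde c)\le M_0(x+2\zeta)-M_h(x-2\zeta).$$

The expected number of chains of length $j$ is at most $n^j/(j!)^d$, so lengths above $CN$ have exponentially small tails. Deleting a random fraction $t$ of the points reduces $\mathbb EM_h$ by at most a fraction $t$. Hence, at a cost $O(Nn^{-1/2})=o(1)$, we may replace the $V_i$ by a Poisson process $\Pi$ of intensity $n$. Extend $\Pi$ to the positive orthant, which can only increase the bound.

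We now use an identity proved for $d=2$ by Basdevant and Gerin [19]:
$$\mathbb P(M_h(y)\ge j)=\mathbb P(M_0(y-jh)\ge j). \tag{A13}$$
Their argument works in any dimension, as follows. Let $O_0=(0,\infty)^d$ and $O_{j+1}=\bigcup_{v\in\Pi\cap O_j}(v+h+O_0)$. Then $M_h(y)\ge j$ if and only if $y\in O_j$. Given the minimal points of $\Pi\cap O_j$, the process above them is again Poisson. By induction, $O_j$ has the law of its $h=0$ version translated by $jh$. This is (A13).

Summing (A13) over $j\le CN$, and then using scaling and thinning,
$$\mathbb EM_h(x-2\zeta)\ge\mathbb EM_0(x-2\zeta-CNh)-o(1)\ge\big(1-C(\zeta+Nh)\big)\mathbb EM_0(x+2\zeta)-o(1).$$
Since $\mathbb EM_0(x+2\zeta)\le CN$ and $N\zeta\to0$, the lemma follows. ∎

**Proof of Theorem 4.1:** (i) Take $\delta=Mn^{-1/2}$ with $M$ large. Apply Lemma A.4 to both $m$ and $\hat m$, and use (A11) and Markov's inequality.

(ii) Let $\delta=\theta N^{-2}$, with $\theta>0$ small and fixed. Put $w=\lceil2g_1(m_1)n\delta\rceil$. Then $w\to\infty$, and $w=O(\sqrt n)$ because $d\le4$. Define $m'$ like $\hat m$, but increase by $w$ the indices of the order statistics used in the first coordinate. Then $(m_1'-\hat m_1)/\delta\to2$ in probability. We first show that
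$$\liminf_n\mathbb P\big(R_n(s;\hat m)\ne R_n(s;m')\big)>0. \tag{A14}$$

Call a sample *good* if the following three conditions hold, for a small constant $c_0>0$.

1. $\delta<m_1'-\hat m_1<3\delta$, and the order statistics defining the two centres lie within $4\delta$ of the corresponding coordinates of $\hat m$.
2. $R_n^{6\delta}(s;\hat m)=R_n(s;\hat m)=R_n(s;m')$.
3. Every chain attaining $R_n^{6\delta}(s;\hat m)$ has at least $c_0N$ *wide* steps, in which all distances increase by at least $c_0/N$.

Condition 1 holds with probability tending to one. By Lemma A.4 and (A11), condition 2 fails with probability at most $C\theta+o(1)$.

For condition 3, use the points $V_i$ of the previous proof. Counting the occupied diagonal cubes of side $1/N$ shows that the rank $j$ lies in $[N/C,CN]$ with probability tending to one. Any $l$ spacings of $j$ uniform variables have joint density at most $j^l$. So, for small $t$, the expected number of chains of length $j$ with more than $j/(2d)$ increments below $t/N$ in some coordinate is at most
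$$d\,\frac{n^j}{(j!)^d}\,2^j\,(jt/N)^{j/(2d)}.$$
This is exponentially small for a small fixed $t$. Every other chain has at least $j/2-1$ steps with all increments at least $t/N$. Condition 3 follows from (A12), since $\zeta=o(1/N)$ and the $H_k$ are Lipschitz.

Fix $\theta$ so that a sample is good with probability at least $1/2$. The same holds for samples of size $n-2$, with the same $\delta$ and $w$.

Take a good sample of size $n-2$, with rank $j$, and choose a chain as in condition 3. Add two points $x$ and $y$ such that:

- $x$ lies below $\hat m$ and $y$ lies above $\hat m$ in every coordinate;
- both distance vectors lie in the coordinatewise middle third of the same wide step;
- all distances of $x$ are smaller than those of $y$, the first by less than $\delta$.

Neither centre moves. Around $\hat m$, the rank becomes $j+2$. Around $m'$, the order of the first distances of $x$ and $y$ is reversed. The two points are then incomparable, so the rank is at most $j+1$.

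Two independent observations form such a pair with probability at least a constant multiple of
$$N\cdot N^{-d}\cdot N^{-(d-1)}\delta=\theta n^{-2}.$$
In a sample of size $n$, at most one ordered pair of observations can arise in this way. Indeed, both members of such a pair lie on every chain attaining $R_n(s;\hat m)$, and their first distances differ by less than $\delta$. On the chain just constructed, only $x$ and $y$ are that close. Summing over the $n(n-1)$ disjoint events proves (A14).

Suppose now that $\mathbb P(R_n(s;\hat m)\ne R_n(s;m))\to0$ along a subsequence. Let $b=|s_1-m_1|+1$. Let $n_-$ and $n_+$ count the observations with first coordinate below $m_1-b$ and above $m_1+b$, and let $p_\pm>0$ be the probabilities of these two tails. If $n_-\ge w$, choose $w$ observations at random from the left tail, and redraw their first coordinates from the marginal conditioned on the right tail.

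At a sample with counts $n_\pm\ge w$, the density of the modified law with respect to $P^{\otimes n}$ is a ratio of multinomial probabilities, and it is at most
$$\left(\frac{p_-n_+}{p_+n_-}\right)^{w}.$$
As $w=O(\sqrt n)$, this is bounded on $\{|n_\pm-np_\pm|\le M\sqrt n\}$ for each $M$. For large $M$, this set has probability close to one under the modified law. Events of vanishing probability thus keep vanishing probability after the modification.

With probability tending to one, the modified sample has median $m'$, and the altered observations dominate $s$ neither around $m$ nor around $m'$, before or after the change. Hence $R_n(s;m')=R_n(s;m)=R_n(s;\hat m)$ with probability tending to one along the subsequence. This contradicts (A14). ∎
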